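# STRANGE ATTRACTORS OF GENTLEST ASCENT DYNAMICS ON STRONGLY CONVEX-CONCAVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Lin proved local convergence of three generalized gentlest ascent dynamics, based on the Oja flow, a double bracket flow, and subspace iteration. Their global behavior is studied here on strongly convex-concave functions. In the plane, the first two systems converge from every position and for every relaxation rate, provided the initial direction makes an angle less than $\pi/4$ with the concave axis. This fails in every higher dimension. For each $n\ge3$, each index $1\le k\le n-1$, and each relaxation rate, there are such functions with bounded Hessian on which the two systems have an attracting periodic orbit, and others on which they have a hyperbolic strange attractor. The attractor captures a trajectory started with the exact unstable eigenspace. If the Hessian is not required to be bounded, one function serves for all relaxation rates. In contrast, subspace iteration restarted from the concave coordinates gives global convergence in all dimensions, for any number of inner iterations.

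**Key words.** gentlest ascent dynamics, high-index saddle point, Oja flow, global convergence, return map, hyperbolic attractor

**MSC codes.** 37C27, 37D45, 37N30, 65K10

## 1. Introduction.

Strong convexity is the standard setting in which a minimization method is expected to converge from every starting point. Its counterpart for saddle points is strong convexity in one group of variables together with strong concavity in the others. Such a function has a single critical point, and its Hessian has constant index and a uniform spectral gap. It is therefore a natural first test of whether a locally convergent saddle search converges globally.

The gentlest ascent dynamics (GAD) of E and Zhou [4] reflects the negative gradient by means of a direction that relaxes toward the lowest eigenvector of the Hessian. For index $k$, Chu and Lin [2] study the system

$$
\begin{cases}\dot x=-(I-2UU^\top)\nabla f(x),\\ \dot U=-\gamma(I-UU^\top)\nabla^2f(x)U,\qquad U(0)^\top U(0)=I_k,\end{cases}\tag{1.1}
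$$

with $\gamma=1$. We allow any relaxation rate $\gamma>0$. Their second system is the double bracket equation satisfied by $P=UU^\top$, and the high-index saddle dynamics of [15] produces the same pair $(x,P)$. We treat all of these together by regarding (1.1) as a flow on the product of $\mathbb R^n$ and the Grassmann manifold. The third system in [2] is a hybrid, which recomputes the subspace at each $x$ by subspace iteration from a fixed matrix $Q_0$. Chu and Lin prove local convergence, suggest that finitely many inner iterations might suffice, and leave the global dynamics open.

The closest earlier work is that of Levitt and Ortner [9], for $k=1$. They construct stable cycling of the GAD near points where the two lowest eigenvalues of the Hessian coincide. They also propose, as a benchmark for a global theory, functions whose Hessian is nondegenerate of index one everywhere and whose gradient norm is coercive. For these, the flow using the exact eigenvector converges globally. The GAD converges from any given ball if the initial direction is accurate and $\gamma$ is large enough, depending on the ball [9, Theorem 2 and Corollary 4]. For general $k$, Shi, Zhang, Zheng, and Zhu [12] give an explicit local basin for (1.1), and Su et al. [13] prove nonlocal convergence for a modified dynamics. For the different method of gradient descent-ascent, periodic orbits are known under hypotheses weaker than strong convexity-concavity [10].

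We show that, on strongly convex-concave functions, the dimension decides whether the local theory of (1.1) extends. For $n=2$, convergence is global for every $\gamma$ if the initial direction makes an angle less than $\pi/4$ with the concave axis (Theorem 3.1). For $n=3$, suitable choices of $f$ give return maps approximating any diffeomorphism of $\mathbb R^4$ with a certain small constant Jacobian (Theorem 5.2). Consequently, periodic and strange attractors occur for all $n\ge3$, $1\le k\le n-1$, and $\gamma>0$, although the spectral gap never closes (Theorem 5.3). The dependence of $\gamma$ on the ball in [9] cannot be removed (Corollary 5.4). The situation resembles the Markus–Yamabe problem, whose answer also changes between dimensions two and three [3, 5].

These results separate the systems of [2]. When $Q_0$ spans the concave coordinates, the hybrid converges globally with any number of inner iterations (Theorem 3.2). Our nonconvergent trajectories of (1.1) start from this same subspace.

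Section 2 explains the mechanism, and section 3 proves the convergence results. In section 4 we build a periodic orbit in $\mathbb R^3$. In section 5 we prescribe its return map and obtain the attractors.

## 2. Basic mechanism.

All functions are smooth. Write $x=(y,z)\in\mathbb R^{n-k}\times\mathbb R^k$, $g=\nabla f$, $H=\nabla^2f$, and $J=\operatorname{diag}(I_{n-k},-I_k)$. We call $f$ *strongly convex-concave* with modulus $\mu>0$ if $H_{yy}\succeq\mu I$ and $H_{zz}\preceq-\mu I$ everywhere. Equivalently,

$$
\langle Jp,Hp\rangle\ge\mu\|p\|^2\quad\text{for all }p\in\mathbb R^n.\tag{2.1}
$$

Then $H$ has $k$ eigenvalues at most $-\mu$ and $n-k$ eigenvalues at least $\mu$. Since $J\nabla f$ is strongly monotone, there is a unique critical point $x^*$, and $\mu\|x-x^*\|\le\|\nabla f(x)\|$.

Let $\mathcal C(n,k)$ denote the strongly convex-concave functions whose derivatives of each order $\ge2$ are bounded. Let $\mathcal K$ be the open convex cone of symmetric matrices with $H_{yy}\succ0$ and $H_{zz}\prec0$.

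If $\dot x=-(I-2P)g$ for an orthogonal projector $P$, however chosen, then

$$
\frac12\frac{d}{dt}\|g\|^2=\langle Pg,HPg\rangle-\langle(I-P)g,H(I-P)g\rangle.\tag{2.2}
$$

For $k=1$, write $U=v$, $a=\langle v,g\rangle$, and $A=\langle v,Hv\rangle$. System (1.1) becomes

$$
\dot x=u:=-g+2av,\qquad \dot v=-\gamma(Hv-Av).\tag{2.3}
$$

Let $\theta$ be the angle between $v$ and the $z$-axis, and put $\kappa=-\langle Jv,v\rangle=\cos2\theta$. Then

$$
\dot\kappa=2\gamma\big(\langle Jv,Hv\rangle+\kappa A\big).\tag{2.4}
$$

By (2.1), the cone $\kappa>0$ is forward invariant and contains the lowest eigenvector of every Hessian of $f$.

These identities suggest what to look for. A positive value of $A$ can make the gradient grow, but it also increases $\kappa$, which cannot exceed one. For the growth to recur, $\kappa$ must be lowered again. In the plane, lowering $\kappa$ shrinks the gradient by a compensating factor. In $\mathbb R^3$, it can be done while $g$ is nearly orthogonal to both $v$ and the $z$-axis, with almost no effect on $g$. Sections 3 and 4 make these two observations precise.

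## 3. Convergence analysis.

### 3.1. Continuous flows in the plane.

The gradient norm need not decrease along (2.3), but a weighted version does.

**THEOREM 3.1.** *Let $n=2$, $k=1$, $\gamma>0$, and let $f$ be strongly convex-concave with modulus $\mu$. Every solution of (1.1) with $\kappa(0)>0$ exists for all $t\ge0$ and satisfies*

$$
\|\nabla f(x(t))\|\le\kappa(0)^{-1/(2\gamma)}e^{-\mu t}\|\nabla f(x(0))\|.\tag{3.1}
$$

*Proof.* Write $v=(\sin\theta,\cos\theta)$, $w=(\cos\theta,-\sin\theta)$, and $D=\langle w,Hw\rangle$. We have $\dot\theta=-\gamma\langle w,Hv\rangle$ and $Jw=\sin2\theta\,v+\kappa w$. Hence

$$
\dot\kappa=2\gamma\big(\langle Jw,Hw\rangle-\kappa D\big).
$$

Together with (2.1) and (2.4), this gives

$$
\max\{A,-D\}\le\frac{\dot\kappa}{2\gamma\kappa}-\frac\mu\kappa.\tag{3.2}
$$

By (2.2), the function $V=\|g\|^2\kappa^{-1/\gamma}$ satisfies $\dot V\le-2\mu V/\kappa$. Since $0<\kappa\le1$, (3.1) follows. It also shows that $x(t)$ is bounded, so the solution is global. ∎

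The prefactor in (3.1) is optimal. For $f=yz+\mu(y^2-z^2)/2$, we have $A=-D$ and equality in (3.2). Any $\theta(0)\in(0,\pi/4)$ reaches zero in a time bounded independently of $\mu$. As $\mu\to0$, the gradient norm at that time tends to $\kappa(0)^{-1/(2\gamma)}$ times its initial value.

### 3.2. Restarted subspace iteration.

Let $c(x)>\lambda_{\max}(H(x))$ be smooth and put $C(x)=c(x)I-H(x)$. After $m$ steps of subspace iteration from $Q_0$, the hybrid method uses the orthogonal projector $P_m(x)$ onto $\operatorname{span}(C(x)^mQ_0)$. Let $P_\infty(x)$ be the projector onto the negative eigenspace of $H(x)$.

**THEOREM 3.2.** *Let $f$ be strongly convex-concave on $\mathbb R^n$ with modulus $\mu$, and let $\operatorname{span}(Q_0)=\{0\}\times\mathbb R^k$. For every $m\in\{0,1,\dots,\infty\}$, all solutions of $\dot x=-(I-2P_m(x))\nabla f(x)$ satisfy*

$$
\|\nabla f(x(t))\|\le e^{-\mu t}\|\nabla f(x(0))\|,\qquad t\ge0.
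$$

*Proof.* By (2.2), it suffices to show that the quadratic form of $H$ is at most $-\mu$ on unit vectors in the range of $P_m$, and at least $\mu$ on those in its kernel. This is clear for $m=\infty$.

Let $m$ be finite. For $\lambda<c$ we have $(c-\lambda)^{2m}(\lambda+\mu)\le(c+\mu)^{2m}(\lambda+\mu)$. Thus, for $p\in\operatorname{span}(Q_0)$,

$$
\langle C^mp,(H+\mu I)C^mp\rangle\le(c+\mu)^{2m}\langle p,(H+\mu I)p\rangle\le0.
$$

The kernel of $P_m$ consists of the vectors $C^{-m}p$ with $p\perp\operatorname{span}(Q_0)$. For these, in the same way,

$$
\langle C^{-m}p,(H-\mu I)C^{-m}p\rangle\ge(c-\mu)^{-2m}\langle p,(H-\mu I)p\rangle\ge0.\qquad∎
$$

The endpoint cases are known. For $m=0$ the flow is classical descent-ascent [1], and for $m=\infty$ the argument is that of [9, Theorem 2].

## 4. Construction of a periodic orbit.

In this section $n=3$, $k=1$, $x=(y_1,y_2,z)$, and $\gamma>0$ is fixed. We first find a closed orbit of a reduced flow on the boundary $\theta=\pi/4$ of the cone. We then move it into the cone and fit a function to it. The symbol $\oint$ denotes integration over one period.

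### 4.1. Prescribing the Hessian along a curve.

Because $\mathcal K$ is convex, the standard logarithmic cutoff permits large local changes of the Hessian.

**LEMMA 4.1.** *Let $f\in\mathcal C(3,1)$, and let $\Gamma$ be a point, a line, or a smooth simple closed curve. Let $h$ be smooth on a tubular neighborhood of $\Gamma$ and vanish outside a bounded set. Suppose that $h=0$, $\nabla h=0$, and $\nabla^2(f+h)\in\mathcal K$ on $\Gamma$. For every small $\varepsilon>0$ there is a cutoff $\chi$, equal to $1$ near $\Gamma$ and to $0$ at distance $\ge\varepsilon$ from $\Gamma$, such that $f+\chi h\in\mathcal C(3,1)$. The Hessians are bounded uniformly in $\varepsilon$.*

*Proof.* Let $d$ be the distance to $\Gamma$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, and set $\chi=\chi_0(\varepsilon\log(d/\varepsilon))$. Then $\nabla\chi=O(\varepsilon/d)$ and $\nabla^2\chi=O(\varepsilon/d^2)$, whereas $h=O(d^2)$ and $\nabla h=O(d)$. Therefore

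$$
\nabla^2(f+\chi h)=(1-\chi)\nabla^2f+\chi\nabla^2(f+h)+O(\varepsilon).\tag{4.1}
$$

On the support of $\chi h$, this lies within $O(\varepsilon)$ of a fixed compact convex subset of $\mathcal K$. ∎

Near a simple closed curve $x(t)$, let $\tau=\tau(x)$ be the parameter of the nearest point. If $N(t)$ is symmetric and $N(t)\dot x(t)=0$, then

$$
h(x)=\tfrac12\langle x-x(\tau),N(\tau)(x-x(\tau))\rangle\tag{4.2}
$$

has Hessian $N$ on the curve. We may thus add any such $N$ to the Hessian along the curve, without changing the gradient there, as long as the sum lies in $\mathcal K$.

### 4.2. A reduced flow.

Suppose that $g\in\mathbb R^3$ satisfies $\gamma^2g_3^2<g_1^2+g_2^2$. Define

$$
s=g_3,\qquad q=\sqrt{g_1^2+g_2^2-\gamma^2s^2},\qquad \cos\varphi+i\sin\varphi=\frac{g_1+ig_2}{\gamma s+iq}.
$$

Use the orthonormal frame $r=(\cos\varphi,\sin\varphi,0)$, $e=(-\sin\varphi,\cos\varphi,0)$, $e_3=(0,0,1)$. In this frame $g=\gamma s\,r+q\,e+s\,e_3$. The choice $v=(r+e_3)/\sqrt2$ in the first equation of (2.3) gives the *reduced flow*

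$$
\dot x=u=-g+(1+\gamma)s(r+e_3)=s\,r-q\,e+\gamma s\,e_3,\qquad g=\nabla f(x).\tag{4.3}
$$

This is an autonomous equation in $x$ alone.

We solve it explicitly for a family of degenerate functions. Put $\varrho=\sqrt{1+z^2}$ and, for $0<\alpha<1$, let

$$
f_\alpha=y_1z+y_2-\alpha B(z),\qquad B''=(1+1/\gamma)\varrho^{\gamma-1}.
$$

Here $g=(z,1,s)$ with $s=y_1-\alpha B'(z)$, and

$$
q^2=\varrho^2-\gamma^2s^2,\qquad\cos\varphi=\frac{\gamma sz+q}{\varrho^2},\qquad\sin\varphi=\frac{\gamma s-zq}{\varrho^2}.\tag{4.4}
$$

The reduced flow is

$$
\dot z=\gamma s,\qquad\dot s=-z+(1+\gamma)s\cos\varphi-\gamma\alpha B''s,\qquad\dot y_2=-1+(1+\gamma)s\sin\varphi.\tag{4.5}
$$

**LEMMA 4.2.** *The curve $q=\alpha\varrho^{1+\gamma}$ is a periodic orbit of the $(z,s)$ equations in (4.5), with the following properties.*

1. *Along nearby solutions, each revolution multiplies $q\varrho^{-1-\gamma}-\alpha$ by a factor in $(0,1)$.*
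2. *The drift $\Delta(\alpha)=\oint\dot y_2\,dt$ is positive for small $\alpha$ and negative for $\alpha$ near $1$.*
3. *The functions $u_1,u_2,u_3,\langle g,u\rangle$ are linearly independent along the orbit.*

*Proof.* Differentiate $q^2=\varrho^2-\gamma^2s^2$ and use $z=\gamma s\cos\varphi-q\sin\varphi$ to obtain

$$
\dot q=\gamma s\big(-(1+\gamma)\sin\varphi+\gamma^2\alpha B''s/q\big).
$$

By (4.4), the quantity $Y=q\varrho^{-1-\gamma}$ therefore satisfies

$$
\dot Y=-(1+\gamma)\gamma^2s^2\varrho^{-3-\gamma}\,\frac{Y-\alpha}{Y}.\tag{4.6}
$$

With $\beta=\alpha\varrho^\gamma$, the level set $Y=\alpha$ is the simple closed curve $\gamma^2s^2=\varrho^2(1-\beta^2)$. It contains no equilibrium, because $\dot s=-z\ne0$ where $s=0$. It is thus a periodic orbit, and (4.6) proves part 1.

On this orbit $szq/\varrho^2$ is $\dot z$ times a function of $z$, so its integral vanishes. It follows that

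$$
\Delta(\alpha)=\frac1\gamma\oint\big(1-(1+\gamma)\beta^2\big)dt,\qquad dt=\frac{|dz|}{\varrho\sqrt{1-\beta^2}}.
$$

Since $\beta\ge\alpha$, the drift is negative for $\alpha^2>1/(1+\gamma)$. As $\alpha\to0$, the range of $z$ exhausts $\mathbb R$ and the period tends to infinity. On the other hand, $\oint\beta^2dt$ stays bounded. Indeed, the part $|z|\le1$ contributes $O(\alpha^2)$. For $|z|\ge1$ we have $|d\beta|\ge\gamma\beta|dz|/(\sqrt2\varrho)$, so the rest is at most $(4\sqrt2/\gamma)\int_0^1\beta(1-\beta^2)^{-1/2}d\beta$. This proves part 2.

Under $(z,s)\mapsto(-z,-s)$, the functions $u_1,u_3$ are odd and $u_2,\langle g,u\rangle$ are even. The first pair is independent because $u_3=\gamma s\not\equiv0$, while $u_1\ne0$ at $s=0$. The second pair is independent because $\langle g,u\rangle=2\gamma s^2-q^2\not\equiv0$ is even in $z$ alone, while $u_2$ is not. ∎

Next we close the orbit in $y_2$, make the function strongly convex in $y$, and arrange the loss of $\kappa$ described in section 2.

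**LEMMA 4.3.** *For every $L>0$ there are $f\in\mathcal C(3,1)$ and a periodic orbit of (4.3) along which $u_1,u_2,u_3,\langle g,u\rangle$ are linearly independent and*

$$
\dot s-q\dot\varphi/\gamma=As\tag{4.7}
$$

*for a smooth periodic function $A$ with $\oint A\,dt<-L$.*

*Proof.* Choose $\alpha_0<\alpha_1$ with $\Delta(\alpha_0)>0>\Delta(\alpha_1)$, and put $\sigma=y_1-\alpha B'(z)$. Start the reduced flow of $f_\alpha$ at the point with $\sigma=y_2=0$, $z>0$, and $\varrho^{-\gamma}=\alpha+d$, where

$$
(\alpha,d)\in[\alpha_0,\alpha_1]\times[-d_0,d_0].
$$

Record the increments of $\varrho^{-\gamma}$ and $y_2$ at the first return to the transversal section $\{\sigma=0,\ z>0\}$. For small $d_0$, Lemma 4.2 shows that the first increment has strictly opposite signs on the sides $d=\pm d_0$. The second has strictly opposite signs on the sides $\alpha=\alpha_0,\alpha_1$. These signs survive any $C^2$-small perturbation of the family $f_\alpha$ that depends smoothly on $\alpha$. By the Poincaré–Miranda theorem, some member of the perturbed family has a closed orbit. If $d_0$ and the perturbation are small, this orbit is uniformly close to one revolution of a solution in Lemma 4.2. The independence persists by continuity of the Gram determinant.

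Modify $B$ beyond the range of these arcs so that $B''$ remains positive and is constant for large $|z|$. Fix a compactly supported cutoff $\chi$ equal to $1$ near all the arcs. We use the family

$$
f=f_\alpha+\frac\nu2\|y\|^2+\eta\,\chi\,z\,\Psi_\delta(\sigma),\qquad\Psi_\delta''(\sigma)=\tanh(\sigma/\delta),\quad\Psi_\delta(0)=\Psi_\delta'(0)=0.
$$

The last term is $O(\eta)$ in $C^2$, uniformly in $\alpha$ and $\delta>0$. Fix a small $\nu>0$, and then $0<\eta\ll\nu$. For every $\delta$, the family lies in $\mathcal C(3,1)$ and one member has a closed orbit as above. All constants below are independent of $\delta$.

Near the orbit, $s=\sigma+\eta(\Psi_\delta-\alpha zB''\Psi_\delta')$. Thus $s/\sigma$ is smooth and lies in $[1/2,2]$. Denote entries of $H$ in the frame $(r,e,e_3)$ by subscripts. The $r$-component of $\dot g=Hu$ is

$$
\gamma\dot s-q\dot\varphi=sH_{rr}-qH_{re}+\gamma sH_{r3}.\tag{4.8}
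$$

Since $H_{re}=-\eta z\Psi_\delta''\sin\varphi\cos\varphi$, equation (4.7) holds with the smooth function

$$
A=\frac{H_{rr}}\gamma+H_{r3}+\frac\eta\gamma\,qz\sin\varphi\cos\varphi\,\frac{\tanh(\sigma/\delta)}{s}.
$$

The first two terms and the period are bounded. On the orbits of Lemma 4.2, the factor $qz\sin\varphi\cos\varphi$ equals $-z^2/\varrho<0$ at $\sigma=0$. By compactness, there is $\sigma_0>0$ such that, on our closed orbits, this factor is below a negative constant whenever $|\sigma|\le\sigma_0$. We may assume that $\sigma$ traverses $[0,\sigma_0]$, and it does so with bounded speed. Hence, for positive constants $c_1,c_2$,

$$
\oint A\,dt\le c_1-c_2\int_0^{\sigma_0}\frac{\tanh(\sigma/\delta)}\sigma\,d\sigma.
$$

The right side tends to $-\infty$ as $\delta\to0$. ∎

### 4.3. Lifting to the full dynamics.

The negative mean of $A$ is what allows (2.4) to have a positive periodic solution.

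**THEOREM 4.4.** *For all $\gamma,L>0$ there are $f\in\mathcal C(3,1)$ and a periodic solution of (2.3) such that*

1. *$x(t)$ traverses a simple closed curve once per period, $\kappa>0$, and $u,v$ are always linearly independent;*
2. *$a\not\equiv0$, and at some time $t_1$ both $a$ and $\partial_zf$ vanish;*
3. *$\operatorname{tr}H>0$ along the orbit, and $\oint\langle v,Hv\rangle\,dt<-L$.*

*Proof.* Take $f$, $x(t)$, $s,q,\varphi$, and $A$ from Lemma 4.3. Since $\oint A\,dt<0$, the equation $\dot\kappa_1=2\gamma(1+A\kappa_1)$ has the positive periodic solution

$$
\kappa_1(t)=2\gamma\int_{-\infty}^t\exp\Big(2\gamma\int_{t'}^tA\Big)dt'.
$$

For small $\varepsilon\ge0$, define $\theta\in(0,\pi/4]$ by $\cos2\theta=\varepsilon\kappa_1$, and set

$$
v=\sin\theta\,r+\cos\theta\,e_3,\qquad w=\cos\theta\,r-\sin\theta\,e_3,\qquad q_\varepsilon=q\,\frac{\gamma+\cot\theta}{1+\gamma},
$$

$$
g_\varepsilon=\gamma s\,r+q_\varepsilon e+s\,e_3,\qquad a=\langle v,g_\varepsilon\rangle=s(\gamma\sin\theta+\cos\theta),\qquad u_\varepsilon=-g_\varepsilon+2av,
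$$

$$
A_\varepsilon=A-\frac{\dot\theta}{\gamma}\,\frac{\gamma\cos\theta-\sin\theta}{\gamma\sin\theta+\cos\theta}=A+O(\varepsilon).
$$

We first find the Hessian that these data require. Direct differentiation gives

$$
\langle v,\dot g_\varepsilon\rangle=(\gamma\sin\theta+\cos\theta)\dot s-q_\varepsilon\dot\varphi\sin\theta,\qquad
\langle g_\varepsilon,\dot v\rangle=s\dot\theta(\gamma\cos\theta-\sin\theta)+q_\varepsilon\dot\varphi\sin\theta.
$$

By (4.7), $\langle v,\dot g_\varepsilon\rangle-\langle g_\varepsilon,\dot v\rangle/\gamma=aA_\varepsilon$. Equivalently,

$$
\langle v,\dot g_\varepsilon\rangle=\langle u_\varepsilon,A_\varepsilon v-\dot v/\gamma\rangle.
$$

The vectors $v,u_\varepsilon,w$ form a basis, since $\langle u_\varepsilon,e\rangle=-q_\varepsilon\ne0$. The last identity is therefore exactly the condition for the existence of a unique symmetric matrix $\hat H$, smooth in $(t,\varepsilon)$, with

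$$
\hat Hv=A_\varepsilon v-\dot v/\gamma,\qquad\hat Hu_\varepsilon=\dot g_\varepsilon,\qquad\langle w,\hat Hw\rangle=-A_\varepsilon.\tag{4.9}
$$

We claim that $\hat H\in\mathcal K$ for small $\varepsilon>0$. Its trace on $\operatorname{span}(v,w)=\operatorname{span}(r,e_3)$ is zero, so $\hat H_{rr}=-\hat H_{33}=\langle Jv,\hat Hv\rangle$. Identity (2.4) uses only the first equation of (4.9), and yields

$$
\hat H_{rr}=-\hat H_{33}=\varepsilon(1+A\kappa_1)-\varepsilon\kappa_1A_\varepsilon=\varepsilon+O(\varepsilon^2).
$$

At $\varepsilon=0$ we have $\hat H_{r3}=\langle v,\hat Hv\rangle=A$. Then (4.7) and (4.8), applied to $\hat H$, give $\hat H_{re}=0$. Still at $\varepsilon=0$,

$$
q^2\hat H_{ee}=\langle Ju,\hat Hu\rangle=\langle Ju,\dot g\rangle=\langle Ju,\nabla^2f\,u\rangle>0.
$$

For small $\varepsilon>0$, therefore, $\hat H_{ee}$ is bounded below by a positive constant and $\hat H_{re}=O(\varepsilon)$. This proves the claim. It also gives $\operatorname{tr}\hat H=\hat H_{ee}>0$.

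We next close the curve by a change of time. Let $\omega=(u_\varepsilon,\langle g_\varepsilon,u_\varepsilon\rangle)\in\mathbb R^4$. At $\varepsilon=0$ its integral vanishes, and its Gram matrix is invertible by Lemma 4.3. Thus

$$
\rho=1-\omega^\top\Big(\oint\omega\omega^\top dt\Big)^{-1}\oint\omega\,dt=1+O(\varepsilon)
$$

satisfies $\oint\rho\,\omega\,dt=0$. Consequently, $x_\varepsilon(t)=x(0)+\int_0^t\rho u_\varepsilon$ is closed and $\oint\langle g_\varepsilon,\dot x_\varepsilon\rangle dt=0$. The curve is simple, being $C^1$-close to a periodic orbit of the autonomous equation (4.3).

Finally, we fit a function. The mismatch $d_\varepsilon=g_\varepsilon-\nabla f(x_\varepsilon)$ is $O(\varepsilon)$ with all derivatives, and $\langle d_\varepsilon,\dot x_\varepsilon\rangle$ has a periodic primitive $p_\varepsilon=O(\varepsilon)$. On a tube of fixed radius about the curve, the function

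$$
p_\varepsilon(\tau)+\langle d_\varepsilon(\tau),x-x_\varepsilon(\tau)\rangle
$$

is $O(\varepsilon)$ in $C^2$, and its gradient on the curve is $d_\varepsilon$. Cut it off and add it to $f$. For a fixed small $\varepsilon>0$ we obtain $f_1\in\mathcal C(3,1)$ with $\nabla f_1(x_\varepsilon)=g_\varepsilon$.

By (4.9), the matrix $N=\hat H/\rho-\nabla^2f_1(x_\varepsilon)$ annihilates $\dot x_\varepsilon$. Lemma 4.1 and (4.2) give a function in $\mathcal C(3,1)$ with gradient $g_\varepsilon$ and Hessian $\hat H/\rho$ on the curve. For this function, $(x_\varepsilon,v)$ solves (2.3) in the time variable $\int\rho\,dt$. Parts 1 and 3 follow from the construction. Part 2 holds because $s\not\equiv0$ and $\oint s\,dt=0$ on the reduced orbit. ∎

## 5. Return maps and attractors.

Membership in $\mathcal C(3,1)$ places no restriction on the size of third derivatives. We use them as controls. The approach follows the control-theoretic treatment of Franks' lemma [8], the enlargement of attainable sets in geometric control [6], and Turaev's work on universal maps [14].

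### 5.1. Prescribing the return map.

We need the following result of Turaev [14, Lemma 2]. Every smooth diffeomorphism of $\mathbb R^4$ with Jacobian $1$ can be approximated, in any $C^j$ norm on any compact set, by compositions of maps

$$
(\zeta_1,\zeta_2,\zeta_3,\zeta_4)\mapsto\big(\zeta_2,\zeta_3,\zeta_4,-\zeta_1+p(\zeta_2,\zeta_3,\zeta_4)\big),\qquad p\text{ a polynomial}.\tag{5.1}
$$

**LEMMA 5.1.** *Let $S,R$ be smooth $2\times2$ matrix functions on an open interval $\mathcal I$, with $S_{12}+S_{21}$ nowhere zero. Consider*

$$
X'=SX+Z,\qquad Z'=RX+SZ+\nabla_X\psi(\tau,X).\tag{5.2}
$$

*For each $t_0\in\mathcal I$, every smooth diffeomorphism of $\mathbb R^4$ with Jacobian $1$ is a $C^\infty_{\rm loc}$ limit of flow maps of (5.2) from $t_0$ to times $t'\downarrow t_0$, with controls $\psi\in C_c^\infty((t_0,t')\times\mathbb R^2)$.*

*Proof.* Let $\mathcal G$ be the set of diffeomorphisms that are such limits for every $t_0$. It is closed under composition and under limits among diffeomorphisms. Concentrating $\psi$ in time, and cutting it off at large $X$, shows that $\mathcal G$ contains every *kick* $(X,Z)\mapsto(X,Z+\nabla p(X))$.

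With coefficients evaluated at $t_0$, the uncontrolled flow from $t_0$ to $t_0+\delta$ is

$$
\Phi_\delta=\begin{bmatrix}I+\delta S+O(\delta^2)&\delta I+\delta^2S+O(\delta^3)\\ \delta R+O(\delta^2)&I+\delta S+O(\delta^2)\end{bmatrix}.
$$

A diffeomorphism belongs to $\mathcal G$ if, for every $t_0$, it is a limit as $\delta\to0$ of products $G_1\Phi_\delta G_2$. Here $G_1,G_2\in\mathcal G$ may depend on $t_0$ and $\delta$. We use this observation three times.

First, fix $d>0$. Apply the kick $Z\mapsto Z+(d-1)X/\delta$, followed by $\Phi_\delta$. The result is

$$
\big(d(I+\delta S)X+\delta Z+O(\delta^2),\ \ (d-1)(I+\delta S)X/\delta+Z+O(\delta)\big).
$$

A second kick $Z\mapsto Z-(d-1)X/(d\delta)$ gives $(dX,Z/d)+O(\delta)$. Hence $D_d=\operatorname{diag}(dI,d^{-1}I)\in\mathcal G$.

Second, with $d=\delta^{-1/2}$, the product $D_d\Phi_\delta D_d^{-1}$ tends to $(X,Z)\mapsto(X+Z,Z)$. Composing on both sides with the kick $Z\mapsto Z-X$ gives $(X,Z)\mapsto(Z,-X)$. This map has order four and, with the linear kicks, generates $\mathrm{Sp}(4,\mathbb R)$. Thus $\mathrm{Sp}(4,\mathbb R)\subset\mathcal G$.

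Third, compose $\Phi_\delta$ with the kick $Z_2\mapsto Z_2-\delta R_{22}X_2$, which makes its $(4,2)$ entry $O(\delta^2)$. Conjugate by the symplectic matrix $\operatorname{diag}(\delta^{-1/3},\delta^{2/3},\delta^{1/3},\delta^{-2/3})$. In terms of the $2\times2$ matrix units $E_{ij}$, the limit is

$$
\operatorname{diag}(I+S_{12}E_{12},\ I+S_{21}E_{21}).
$$

Multiplication by the symplectic matrix $\operatorname{diag}(I-S_{12}E_{12},I+S_{12}E_{21})$ turns this into $\operatorname{diag}(I,I+(S_{12}+S_{21})E_{21})$. A further diagonal symplectic conjugation normalizes the nonzero coefficient. Therefore the transvection $Z_2\mapsto Z_2+Z_1$ lies in $\mathcal G$.

Let $\Omega$ be the standard symplectic form. Every transvection has the form $\zeta\mapsto\zeta+\Omega(w',\zeta)w$ with $\Omega(w',w)=0$. If $w,w'$ are dependent, it is symplectic. Otherwise, by Witt's theorem, it is symplectically conjugate to the one just found. Transvections generate $\mathrm{SL}(4,\mathbb R)$, so this group lies in $\mathcal G$.

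Conjugating the kicks $Z_1\mapsto Z_1+p(X_1)$ now gives every shear $\zeta_1\mapsto\zeta_1+p(\ell(\zeta_2,\zeta_3,\zeta_4))$ with $\ell$ linear. Every polynomial is a linear combination of powers of linear forms, so $\mathcal G$ contains all maps (5.1). Turaev's result completes the proof. ∎

**THEOREM 5.2.** *Let $\gamma,\lambda_0>0$. There exist $\lambda\in(0,\lambda_0)$, a function $f$ and a periodic orbit as in Theorem 4.4, and a cross-section at a time $t_0>t_1$ with coordinates $\zeta\in\mathbb R^4$ centered on the orbit, having the following property.*

*Let $F$ be any smooth diffeomorphism of $\mathbb R^4$ with $\det DF\equiv\lambda$. Given a closed ball $\mathcal B$, an integer $j\ge1$, and $\eta>0$, there are functions $f_\varepsilon\in\mathcal C(3,1)$ whose return maps $\Pi_\varepsilon$ satisfy*

$$
\|\varepsilon^{-1}\Pi_\varepsilon(\varepsilon\,\cdot)-F\|_{C^j(\mathcal B)}<\eta
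$$

*for all small $\varepsilon>0$. The difference $f_\varepsilon-f$ is $O(\varepsilon)$ in $C^2$ and vanishes on a fixed neighborhood of $x([t_1,t_0])$. Trajectories from $\varepsilon\mathcal B$ stay within $O(\varepsilon)$ of the original orbit until they return.*

*Proof.* Take an orbit from Theorem 4.4. Choose an open interval $\mathcal I$, within the period following $t_1$, on whose closure $a\ne0$. Near this arc write $x=x(\tau)+E(\tau)\xi$, where $\xi\in\mathbb R^2$ and the columns of $E$ are an orthonormal basis of $u^\perp$. Let $b$ be a unit vector orthogonal to $u$ and $v$, and choose $E$ so that $\bar b:=E^\top b=(1,1)^\top/\sqrt2$.

The derivative of the velocity $u$ with respect to $v$ is

$$
\mathcal T(\delta v)=2a\,\delta v+2\langle g,\delta v\rangle v.
$$

It is injective on $v^\perp$, and its range is $u^\perp$ because $\|u\|$ does not depend on $v$. Using $g=2av-u$, we find

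$$
\mathcal T\big((I-vv^\top)p\big)=2ap\qquad\text{for }p\perp u.\tag{5.3}
$$

Thus $\tau$, $\xi$, and $\xi'=d\xi/d\tau$ are local coordinates on the phase space. The linearized flow takes the form $\xi''=2S\xi'+R_0\xi$.

We may assume that $S_{12}+S_{21}\ne0$ on $\mathcal I$. To see this, add $K(\tau)bb^\top$ to the Hessian along the curve by (4.2), with a small $K\ge0$ supported in $\mathcal I$. The orbit and the conclusions of Theorem 4.4 are unchanged. The linearized $x$ equation gains $-Kbb^\top\delta x$. The linearized $v$ equation gains $-\gamma Kbb^\top\delta v$, plus terms in $\delta x$. Since $\mathcal Tb=2ab$ and $\langle b,\mathcal T\delta v\rangle=2a\langle b,\delta v\rangle$, the matrix $2S$ changes by $-(1+\gamma)K\bar b\bar b^\top$. Hence $S_{12}+S_{21}$ changes by $-(1+\gamma)K/2$. We make it nonzero at one point and shrink $\mathcal I$.

Fix $t_0\in\mathcal I$. On the section $\tau=t_0$, use the coordinates $\zeta=(\xi,\xi'-S\xi)$. Let $M$ be the linearized return map and put $\lambda=\det M$. The divergence of (2.3) on $\mathbb R^3\times S^2$ is

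$$
-(\operatorname{tr}H-2A)-\gamma(\operatorname{tr}H-3A),
$$

which is at most $(2+3\gamma)A$ along the orbit. Liouville's formula gives $0<\lambda<e^{-(2+3\gamma)L}$, so $\lambda<\lambda_0$ if $L$ was chosen large.

Keep these coordinates fixed, and consider

$$
f_\varepsilon=f+\varepsilon^3h(\tau,\xi/\varepsilon),\qquad h\in C_c^\infty(\mathcal I\times\mathbb R^2).
$$

Put $X=\xi/\varepsilon$. The gradient changes by $O(\varepsilon^2)$, and the Hessian changes by $\varepsilon E(\nabla_X^2h)E^\top+O(\varepsilon^2)$. In particular, $f_\varepsilon\in\mathcal C(3,1)$ for small $\varepsilon$. In the variables $(X,Z)=(\xi,\xi'-S\xi)/\varepsilon$, the equations extend smoothly to $\varepsilon=0$. By (5.3), their limit is (5.2) with

$$
R=R_0-S'+S^2,\qquad\psi=-2\gamma a\,\langle E^\top v,\nabla_Xh\rangle.
$$

The vector $aE^\top v$ does not vanish. Given any control $\psi$, we can therefore solve for $h$ on any prescribed ball in $X$, by integrating along this vector and cutting off outside the ball.

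Apply Lemma 5.1 to $M^{-1}\circ F$. Realize the resulting control on a ball containing in its interior the $X$-components of all controlled trajectories from $\mathcal B$. Outside the interval $(t_0,t')$, the rescaled flow converges to the linearized one. As $\varepsilon\to0$, the rescaled return map thus converges in $C^j(\mathcal B)$ to the controlled flow map followed by $M\Phi_{t'-t_0}^{-1}$. By Lemma 5.1, this limit can be made as close to $F$ as desired. The remaining assertions follow from the form of $f_\varepsilon$. ∎

### 5.2. Attractors in every dimension and index.

We recall two standard facts [7, 11]. There is an orientation-preserving diffeomorphism $F_0$ of the plane and a compact region $V_0$, with $F_0(V_0)\subset\operatorname{int}V_0$, whose maximal invariant set is a transitive hyperbolic attractor of positive entropy. This is the Plykin attractor. Moreover, hyperbolic attractors persist, up to conjugacy, under $C^1$-small perturbations.

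**THEOREM 5.3.** *Let $n\ge3$, $1\le k\le n-1$, and $\gamma>0$. There is $f\in\mathcal C(n,k)$ for which (1.1) has a hyperbolic attracting periodic orbit. There is also $f\in\mathcal C(n,k)$ for which (1.1) has a hyperbolic attractor whose return map is conjugate to the Plykin attractor.*

*In each case, $\nabla f$ does not vanish on the attractor. Its basin contains a point $(x_1,\operatorname{span}(Q_0))$, where $\operatorname{span}(Q_0)=\{0\}\times\mathbb R^k$ is exactly the negative eigenspace of $\nabla^2f(x_1)$.*

*Proof.* We begin with $n=3$ and $k=1$. Apply Theorem 5.2 with $\lambda_0<\min\{1,\min_{V_0}\det DF_0\}$. Take

$$
F(\zeta)=\lambda^{1/4}\zeta\qquad\text{or}\qquad F(X,Z)=\Big(F_0(X),\ \sqrt{\lambda/\det DF_0(X)}\;Z\Big).
$$

Each map has Jacobian $\lambda$ and a compact trapping region $V$ whose maximal invariant set is the required hyperbolic attractor.

We position $V$ so as to leave room for changing the initial direction. Write $(x_1,v_1)=(x(t_1),v(t_1))$. Let $\mathcal L:\mathbb R^4\to\mathbb R^2$ send $\zeta$ to the normal displacement at time $t_1$ under the backward linearized flow. This map is onto. Choose a point just outside the convex hull of $V$, so close to an extreme point that $F$ sends it into $\operatorname{int}V$. Some hyperplane through this point misses $V$. After an affine conjugation, which preserves the Jacobian, we may therefore assume that

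$$
F(V\cup\{0\})\subset\operatorname{int}V,\qquad V\cap\ker\mathcal L=\emptyset.
$$

Theorem 5.2 gives $f_\varepsilon$ whose rescaled return map satisfies the same inclusion and has the required attractor. The trajectory from $(x_1,v_1)$ reaches the section at $0$, and all its later returns lie in $\varepsilon V$. A trajectory arriving at $\varepsilon\zeta\in\varepsilon V$ has just passed $x_1$ with normal displacement $\varepsilon\mathcal L\zeta+O(\varepsilon^2)\ne0$. Fix a small $\varepsilon$. By compactness, all forward trajectories from $\varepsilon V\cup\{0\}$ stay a positive distance from $x_1$. We may now alter $f_\varepsilon$ in a much smaller ball about $x_1$, of radius $\delta$.

By Theorem 4.4, $\nabla f_\varepsilon(x_1)=qe$ with $q>0$ and $e\perp e_3$. Also $v_1=\sin\theta_1\,r+\cos\theta_1\,e_3$ with $|\theta_1|<\pi/4$, where $(r,e,e_3)$ is orthonormal. Use Lemma 4.1 at $x_1$ to make the function equal to

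$$
f_\varepsilon(x_1)+q\langle e,x-x_1\rangle+\tfrac12\langle x-x_1,J(x-x_1)\rangle
$$

on an inner ball, with Hessian bounded independently of $\delta$. Put $l=\langle e,x-x_1\rangle$. Within the inner ball, apply Lemma 4.1 to the line $x_1+\mathbb Re$ and the function

$$
h=p(l)\,\langle r,x-x_1\rangle\langle e_3,x-x_1\rangle,
$$

where $p$ is supported in a short interval $(-l_0,0)$. The Hessian on this part of the line is $J+p(re_3^\top+e_3r^\top)$, which lies in $\mathcal K$ for every $p$. The states with $x$ on the line and $v=\sin\theta\,r+\cos\theta\,e_3$ evolve by

$$
\dot l=-(q+l),\qquad\dot\theta=-\gamma(\sin2\theta+p(l)\cos2\theta).
$$

Choose a smooth path $\theta$ in $(-\pi/4,\pi/4)$ that is zero near $l=0$, equals $\theta_1$ at $l=-l_0$, and solves the equation with $p=0$ near that endpoint. Solving for $p$ steers $(x_1,e_3)$ to $(x_1-l_0e,v_1)$.

Afterward the trajectory moves away from the support of the second modification, with $\dot l=-q+O(\delta)$. It leaves the ball in time $O(\delta)$ under a uniformly bounded Hessian, in a state within $O(\delta)$ of $(x_1,v_1)$. For small $\delta$, continuous dependence carries it into $\varepsilon V$ without reentering the ball. The Hessian at $x_1$ is $J$, so the case $(n,k)=(3,1)$ is proved.

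For $1\le k\le n-2$, add variables $y'\in\mathbb R^{n-k-2}$ and $z'\in\mathbb R^{k-1}$, and use

$$
f(x)+\frac\Lambda2\big(\|y'\|^2-\|z'\|^2\big),\qquad\Lambda>\sup\|\nabla^2f\|.
$$

The states with $y'=z'=0$ and $\operatorname{span}(U)=\mathbb Rv\oplus\mathbb R^{k-1}$ form an invariant submanifold carrying the flow already constructed. A variation of the subspace is a linear map $W$ from $\operatorname{span}(U)$ to its orthogonal complement. In parallel orthonormal frames $U,U_\perp$ it satisfies

$$
\dot W=-\gamma\big(U_\perp^\top HU_\perp W-WU^\top HU+U_\perp^\top\,\delta H\,U\big).
$$

Only the original $3\times3$ block of $H$ varies. The blocks of $W$ that involve a new coordinate are therefore unforced, and they decay at rate at least $\gamma(\Lambda-\sup\|\nabla^2f\|)$. The variations of $y'$ and $z'$ are damped at rate $\Lambda$ and are forced only by these blocks. The normal bundle is thus uniformly contracted along the attractor. The set remains hyperbolic with the same unstable manifolds, and hence remains an attractor.

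Finally, (1.1) is invariant under $(f,P)\mapsto(-f,I-P)$. Exchanging $y$ and $z$ deduces the case $k=n-1$ from the case $k=1$. ∎

The basins are open, and the attractors survive $C^3$-small changes of $f$ and small changes of $\gamma$. On the same functions, from the same data $(x_1,Q_0)$, the hybrid method converges exponentially by Theorem 3.2.

### 5.3. One function for all relaxation rates.

The functions above depend on $\gamma$. We can combine them by placing them at different scales.

**COROLLARY 5.4.** *Let $n\ge3$ and $1\le k\le n-1$. There is a smooth strongly convex-concave function, with possibly unbounded Hessian, on which (1.1) has both types of attractor in Theorem 5.3 for every $\gamma>0$. Each captures a trajectory started with the exact negative eigenspace.*

*Proof.* Each example in Theorem 5.3 works for an open interval of rates. After shrinking the interval, its attractors and distinguished trajectories lie in a compact set that avoids the critical point. Choose countably many examples $f_i$ whose intervals cover $(0,\infty)$ for each type. Translation, addition of a constant, and multiplication by a positive constant allow us to assume that $f_i(0)=0$, $\nabla f_i(0)=0$, and $f_i$ has modulus $1$.

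Put $f_0=\frac12\langle x,Jx\rangle$. The difference $h_i=f_i-f_0$ satisfies $h_i=O(\|x\|^2)$ and $\nabla h_i=O(\|x\|)$ globally. Choose a cutoff $\chi_i$ supported in an annulus and equal to $1$ near the compact set above. If it varies slowly enough in $\log\|x\|$, the calculation (4.1) shows that $f_0+\chi_ih_i$ has modulus $1/2$.

The rescaling $f\mapsto R^2f(\cdot/R)$ fixes $f_0$, preserves the modulus, and conjugates the flows. Choose $R_i$ so that the rescaled annuli are disjoint and tend to infinity. Then

$$
f_0(x)+\sum_iR_i^2(\chi_ih_i)(x/R_i)
$$

has the required properties. ∎

For $k=1$, this function satisfies the hypotheses of [9, Corollary 4]. The relaxation rate in that result therefore cannot be chosen independently of the ball of initial positions.

## 6. Conclusion.

On strongly convex-concave functions, and with the concave coordinates as initial subspace, the local convergence of the Oja and double bracket systems extends to a global theorem exactly in dimension two. From dimension three on, a unique critical point, a uniform spectral gap, and an exact initial eigenspace together exclude neither stable cycling nor chaos. Subspace iteration restarted from the same coordinates converges in all dimensions, so the failure comes from carrying the subspace along the trajectory. The construction gives no useful bounds on the condition numbers of the examples or the sizes of their basins, and it does not indicate how often such attractors arise in applications.
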